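# A Short Proof of the Markov State Abstraction Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstracting the states of a Markov decision process can destroy the Markov property. Allen, Parikh, Gottesman, and Konidaris (2021) showed that the property survives when the abstraction preserves an inverse model and a next-state density ratio. Their proof compares belief distributions over longer and longer histories, using two lemmas and a separate calculation for the base case. We prove the same theorem with one chain of four equalities. The chain shows that the likelihood of a history is constant on each abstract state, so Bayes' rule cancels the history. It needs no auxiliary lemma, abstract transition model, or belief update.

## 1 Introduction

An agent that acts on abstract states cannot tell which ground state it occupies. Its past may hold clues, and if it does, the current abstract state may be inadequate for prediction. Allen et al. (2021) call an abstraction *Markov* when the past holds no such clues. Their main theorem derives this property, which concerns histories of every length, from two conditions on single transitions.

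The original proof follows the probability of a ground state given a history. That quantity must be renormalized at every step, and the normalizer is itself a history-dependent abstract transition model. Much of the argument goes into controlling the two together.

We instead follow the probability of a history given a ground state, and show that it is constant on each abstract state. For the empty history this is immediate. When a transition is appended, each of the two conditions pulls one constant out of a sum. The values of the constants never matter, because they cancel at the end.

Section 4 states the theorem and explains this invariant. The proof, which uses only elementary probability, is in Appendix A.

## 2 Background

Let $M=(X,A,R,T,\gamma)$ be a Markov decision process (MDP) with transition probabilities $T(x'|a,x)$, rewards $R(x',a,x)$, and an arbitrary initial distribution $P_0$. Like Allen et al., we write sums over states and actions, so $X$ and $A$ are countable. Appendix B.3 treats general spaces.

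A policy $\pi$, possibly non-stationary, selects actions with probabilities $\pi_t(a|x)$. We write $\Pr$ for the resulting distribution over trajectories and $P_t$ for the state distribution at time $t$. Inside $\Pr$, unprimed symbols refer to time $t$ and primed symbols to time $t+1$. Thus $\Pr(x)=P_t(x)$ and $\Pr(x')=P_{t+1}(x')$.

### 2.1 State Abstraction

An abstraction is a map $\phi:X\to Z$. We write $x\in z$ when $\phi(x)=z$. The class $\Pi_\phi$ consists of the policies for which $\pi_t(a|x)$ depends on $x$ only through $\phi(x)$.

A *history* of length $k$ at time $t$, where $0\le k\le t$, is a sequence
$$h=(z_{t-k},a_{t-k},\dots,z_{t-1},a_{t-1}).$$
Since the ground process is Markov, every history, including the empty one, satisfies
$$\Pr(h,x,a,x')=\Pr(h,x)\,\pi_t(a|x)\,T(x'|a,x).\tag{1}$$

## 3 Related Work

### 3.1 The Original Proof

Allen et al. (2021, Appendix D.1) first calculate that one step of history leaves the belief unchanged. Their Lemma D.1 turns equality of beliefs into equality of multi-step abstract transition and reward models. Their Lemma D.2 uses those transition models to extend equality of beliefs by one step, and induction completes the proof. Our induction starts from the empty history and uses neither lemma. Its single step is shorter than their base case alone.

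### 3.2 Backward Models

Misra et al. (2020) group states by their backward dynamics as part of *kinematic inseparability*. Closest to our viewpoint, Hao et al. (2024) restate the two conditions of Allen et al. as conditional independences. They relate these to a one-step backward condition: the previous abstract state and action are independent of the current ground state, given the current abstract state. The backward reading of the hypotheses is therefore already known. We apply the two conditions directly to a history of any length, without first deriving a one-step statement.

### 3.3 Lumpability

For Markov chains without actions, the corresponding notion is *exact lumping* (Kemeny and Snell, 1976, Theorem 6.4.4; Rogers and Pitman, 1981). It makes the current state independent of the lumped past given the current lump. For stationary chains, it is the time reversal of strong lumping (Crane et al., 2024; Crane et al., 2026, Section 4).

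This theory offers another route to the theorem: derive an intertwining equation from the two conditions, then prove a version of the lumping result that allows actions and time-varying distributions. Our proof rests on the same mechanism, but needs neither the intertwining equation nor a lumped transition kernel.

### 3.4 Sufficiency and Filtering

Two other standard ideas appear below. Our invariant is the Fisher–Neyman factorization for a sufficient statistic (see Halmos and Savage, 1949), with the history in the role of the parameter. Postponing normalization is familiar from the forward algorithm for hidden Markov models (Rabiner, 1989). We claim only the short proof that these ideas lead to, and it invokes none of the results in this section.

## 4 Markov State Abstractions

The agent's *belief* is the conditional distribution of the ground state. We write $B_t(x|z)=\Pr(x|z)$ for the belief without history and $B_t(x|z,h)=\Pr(x|z,h)$ for the belief with history.

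**Definition 1** (Allen et al., 2021). *An abstraction $\phi$ is Markov over $\Pi_\phi$ if, for every $\pi\in\Pi_\phi$, every time $t$, and every history $h$,*
$$B_t(x|z,h)=B_t(x|z)$$
*for all $x$ and $z$ at which these beliefs are defined.*

Allen et al. express $B_t(x|z,h)$ through a recursion. That recursion agrees with the conditional probability, and it also assigns beliefs to some histories containing actions that $\pi$ never takes. Appendix B.1 checks the agreement and shows that the theorem holds for those histories too.

### 4.1 Sufficient Conditions

**Theorem 1** (Allen et al., 2021). *Suppose that for every $\pi\in\Pi_\phi$, every time $t$, and all $a\in A$, $z,z'\in Z$, $x\in z$, and $x'\in z'$, the following equalities hold whenever both sides are defined.*

1. ***Inverse Model.*** $\ \Pr(a|x,x')=\Pr(a|z,z')$.
2. ***Density Ratio.*** $\ \dfrac{\Pr(x'|z)}{\Pr(x')}=\dfrac{\Pr(z'|z)}{\Pr(z')}$.

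*Then $\phi$ is Markov over $\Pi_\phi$.*

**Corollary 1.1** (Allen et al., 2021). *If $\phi$ is Markov over $\Pi_\phi$, then under every $\pi\in\Pi_\phi$ the abstract transition probabilities and expected rewards do not depend on history.*

Both proofs are in Appendix A. The invariant behind the theorem is that, for every time $t$, history $h$, and abstract state $z$, there is a number $c$ such that
$$\Pr(h,x)=c\,\Pr(x)\qquad\text{for all }x\in z.\tag{2}$$
In words, all ground states in $z$ explain the history equally well, so observing the history cannot favor one over another.

### 4.2 The Role of Each Condition

A history can reveal the ground state through its actions or through its abstract states. Two small examples show how (2) can fail when either condition is dropped.

First, merge the only two ground states $x_1,x_2$ into one abstract state, and let action $a_i$ always lead to $x_i$. Both density ratios equal 1. Under the uniform policy, however, the history $(z,a_1)$ has likelihood 1 given $x_1$ and likelihood 0 given $x_2$. The Inverse Model condition excludes this case.

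Second, let a single action move around the cycle $0\to1\to2\to3\to0$ from a uniform start, and merge only states 1 and 3. Both inverse models equal 1. Yet having just visited state 0 has likelihood 1 given state 1 and likelihood 0 given state 3. The Density Ratio condition excludes this case. Allen et al. (2021, Section 4.2) make the same point with a different example.

## 5 Conclusion

The Inverse Model and Density Ratio conditions keep the likelihood of a history constant on each abstract state as the history grows. Tracking that likelihood reduces the Markov state abstraction theorem to a four-line induction followed by one division.

# Appendix

## A Proofs

### A.1 Main Theorem

We clear the denominators in the two conditions, prove (2) by induction, and divide.

**Proof of Theorem 1.** Fix $\pi\in\Pi_\phi$. For $x\in z$ and $x'\in z'$, the two conditions give
$$\Pr(x,a,x')=\Pr(a|z,z')\Pr(x,x'),\qquad \Pr(z,x')=\Pr(z|z')\Pr(x').\tag{3}$$
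Here a probability conditioned on a null event is set to 0. Where a condition is undefined, its identity in (3) then reads $0=0$.

We prove (2) for all times at once, by induction on the length of the history. For the empty history, take $c=1$. A nonempty history at time $t+1$ has the form $(h,z,a)$, where $h$ is a shorter history at time $t$. Let $c$ be the constant for $h$ and $z$. For every $x'\in z'$,
$$
\begin{aligned}
\Pr(h,z,a,x')
&=\sum_{x\in z}\Pr(h,x)\,\pi_t(a|x)\,T(x'|a,x) &&\text{by (1)}\\
&=c\sum_{x\in z}\Pr(x,a,x') &&\text{by induction}\\
&=c\,\Pr(a|z,z')\,\Pr(z,x') &&\text{by Inverse Model}\\
&=c\,\Pr(a|z,z')\,\Pr(z|z')\,\Pr(x') &&\text{by Density Ratio.}
\end{aligned}
$$
The coefficient of $\Pr(x')$ is the same for all $x'\in z'$, which proves (2).

Summing (2) over $x\in z$ gives $\Pr(h,z)=c\Pr(z)$. Whenever this is positive,
$$B_t(x|z,h)=\frac{c\Pr(x)}{c\Pr(z)}=B_t(x|z)\qquad\text{for }x\in z,$$
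and both beliefs vanish for $x\notin z$. $\square$

### A.2 The Abstract Decision Process

**Proof of Corollary 1.1.** Under $\pi\in\Pi_\phi$, the abstract transition probabilities and expected rewards given a history are
$$T_\phi(z'|a,z,h)=\sum_{x\in z}\sum_{x'\in z'}T(x'|a,x)\,B_t(x|z,h),$$
$$R_\phi(z',a,z,h)=\frac{\sum_{x\in z}\sum_{x'\in z'}R(x',a,x)\,T(x'|a,x)\,B_t(x|z,h)}{T_\phi(z'|a,z,h)}.$$
The history enters only through $B_t(x|z,h)$, which equals $B_t(x|z)$. $\square$

## B Other Readings of the Definitions

This appendix confirms that our conventions lose none of the strength of the original statement.

### B.1 Recursive Beliefs and Unused Actions

Fix $\pi\in\Pi_\phi$, a history $h$ of length $k\ge1$, and $z_t=z$. The recursion of Allen et al. starts from $b_{t-k}=B_{t-k}(\cdot|z_{t-k})$ and normalizes
$$b_{s+1}(x')\ \propto\ \mathbf 1[x'\in z_{s+1}]\sum_x T(x'|a_s,x)\,b_s(x)$$
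at each step. Normalizing only at the end gives $b_t(x)=W(x)/W(z)$ for $x\in z$, where
$$W(x_t)=\sum_{x_{t-k}\in z_{t-k}}\cdots\sum_{x_{t-1}\in z_{t-1}}P_{t-k}(x_{t-k})\prod_{s=t-k}^{t-1}T(x_{s+1}|a_s,x_s),\qquad W(z)=\sum_{x\in z}W(x).$$
The recursion is defined exactly when $W(z)>0$. Since $\pi\in\Pi_\phi$,
$$\Pr(h,x)=W(x)\prod_{s=t-k}^{t-1}\pi_s(a_s|z_s).$$
So if every action in $h$ has positive probability, then $b_t(x)=\Pr(x|z,h)$, as claimed in Section 4.

The original proof divides by action probabilities, so it addresses only this case. The remaining case follows by continuity. Suppose both beliefs are defined, meaning $W(z)>0$ and $P_t(z)>0$. Choose a distribution $u$ with full support on $A$, and let $\pi^\varepsilon=(1-\varepsilon)\pi+\varepsilon u$, which lies in $\Pi_\phi$.

The state distributions at time $s$ under $\pi^\varepsilon$ and $\pi$ differ by at most $s\varepsilon$ in total variation. Each of $W(x)$, $W(z)$, $P_t(x)$, and $P_t(z)$ is the expectation of a policy-independent $[0,1]$-valued function under $P_{t-k}$ or $P_t$. All four are therefore continuous at $\varepsilon=0$. For small $\varepsilon>0$, Appendix A.1 applied to $\pi^\varepsilon$ gives
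$$\frac{W^\varepsilon(x)}{W^\varepsilon(z)}=\frac{P_t^\varepsilon(x)}{P_t^\varepsilon(z)}.$$
Letting $\varepsilon\to0$ yields $b_t(x)=B_t(x|z)$.

### B.2 Time Subscripts

Allen et al. put the subscript $t$ on quantities at both ends of a transition, whereas we give each variable its distribution at its own time. Suppose the denominators in their Density Ratio condition are instead read literally as $P_t(x')$ and $P_t(z')$, which must then be positive. Multiplying that condition by $\Pr(z)$ and summing over $z$ gives
$$\frac{P_{t+1}(x')}{P_t(x')}=\frac{P_{t+1}(z')}{P_t(z')}.$$
Dividing the literal condition by this identity recovers ours. The identity also says that $B_{t+1}(x'|z')=B_t(x'|z')$, so the time subscripts on beliefs make no difference. The literal reading is thus a special case of Theorem 1.

### B.3 General State and Action Spaces

On general measurable spaces, regard $h,x,z,a,x',z'$ as random variables, and read the two conditions as Hao et al. (2024) do:
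$$a\perp(x,x')\mid(z,z'),\qquad z\perp x'\mid z'.$$
Invariant (2) becomes the statement that $\mathbb E[f(h)|x]$ is a function $c(z)$ of $z$ alone, for every bounded measurable $f$. For bounded measurable $g$, put $\bar g(z,z')=\mathbb E[g(z,a)|z,z']$. The induction step is
$$\mathbb E[f(h)g(z,a)\,|\,x']=\mathbb E[c(z)g(z,a)\,|\,x']=\mathbb E[c(z)\bar g(z,z')\,|\,x']=\mathbb E[c(z)\bar g(z,z')\,|\,z'].$$
The first equality uses the ground Markov property and the induction hypothesis. The other two use the two conditions in order. The monotone class theorem extends the conclusion from products $fg$ to all bounded measurable functions of $(h,z,a)$. Hence $h\perp x\mid z$ at every time, which is Definition 1 in this setting.
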